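\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cUhp}{\mathcal{U}^{\mathcal{H\!P}}}
\newcommand{\cUvp}{\mathcal{U}^{\mathcal{V\!P}}}
\newcommand{\cUe}{\mathcal{U}^{\mathcal{E}}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\by}{\pmb{y}}
\newcommand{\bz}{\pmb{z}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bC}{\pmb{C}}
\newcommand{\ba}{\pmb{a}}
\newcommand{\bb}{\pmb{b}}
\newcommand{\be}{\pmb{e}}
\newcommand{\tc}{\tilde{\pmb{c}}}
\newcommand{\uc}{\underline{\pmb{c}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Eval}{\textsc{Eval}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

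\begin{document}

\title{The approximability of robust two-stage matroid and shortest path problems under ellipsoidal and other convex uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with robust two-stage combinatorial problems whose second-stage costs lie in a convex set. For ellipsoidal sets, the basic selection and network problems were known to be weakly NP-hard, and the selection problems to be approximable within~2. We determine their approximability. All of them are strongly NP-hard. The selection and spanning tree problems, and the base problem of every matroid, have an efficient polynomial time approximation scheme (EPTAS). The shortest path problem in acyclic networks has a PTAS, but no EPTAS unless FPT${}={}$W[1]. In general networks its best possible ratio is exactly~2, unless P${}={}$NP. For the convex hull of $K$ scenarios this ratio is exactly~$K$, while the previous lower bound was $\log^{1-\epsilon}K$. The complexity of the shortest path problem under continuous budgeted uncertainty is also settled.
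\end{abstract}

\section{Introduction}

Suppose that we have to buy a set of elements forming a prescribed structure, such as a path or a spanning tree of a network. Each element can be bought today at a known price, or later at a price that is not yet known. All we know about the future prices is that they form a vector, called a scenario, from a given uncertainty set~$\cU$. In the robust two-stage approach we decide what to buy today so that the total expense, including the cheapest completion, is as small as possible under the worst scenario.

The model was first studied for a finite list of scenarios, see for example~\cite{KMU08,KZ11,KZ17,GKZ20}. Goerigk, Kasperski and Zieli\'nski~\cite{GKZ} investigated it for convex sets $\cU\subset\Rset^n_+$. Their main hardness result~\cite[Theorem~4]{GKZ} states that the two-stage selection, representatives selection, spanning tree and shortest path problems are strongly NP-hard for polytopes and NP-hard for ellipsoids. They gave 2-approximation algorithms for the two selection problems. For the shortest path problem and the convex hull of $K$ scenarios they obtained the ratio $K$, together with a lower bound of $\log^{1-\epsilon}K$ that holds unless NP has quasi-polynomial algorithms. They asked whether the ellipsoidal problems are strongly NP-hard and hard to approximate, whether the ratio~2 can be lowered, and what happens under two types of budgeted uncertainty. Budgeted sets have been analyzed for selection problems in~\cite{CGKZ18} and, recently, for selection and assignment problems in~\cite{GHW26}. We are not aware of published progress on the ellipsoidal case, or on the shortest path problem in this model. Single-stage problems under ellipsoidal uncertainty are surveyed in~\cite{BK18}.

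In this paper we replace the NP-hardness for ellipsoids by a classification of the approximability of all four problems. The model is recalled in Section~\ref{secform}. In Section~\ref{sechard} we prove strong NP-hardness and exclude an FPTAS, both for ellipsoids and for sets given by many budget constraints. Section~\ref{secappr} introduces a class of convex sets that contains the ellipsoids and the polytopes with few vertices, and shows that a constant number of recourse actions is nearly optimal for it. Section~\ref{secmat} contains our main result: for every matroid, the ellipsoidal problem can be approximated within $1+\epsilon$ by a deterministic algorithm in time $2^{\poly(1/\epsilon)}$ times a polynomial in the input size. Neither the dimension nor the orientation of the ellipsoid is restricted. In Section~\ref{secsp} we turn to paths. For acyclic networks we give a PTAS and rule out an EPTAS. For general networks we show that the ratios 2 (ellipsoids) and $K$ (convex hull of $K$ scenarios) are optimal unless P${}={}$NP. Under continuous budgeted uncertainty the problem turns out to be polynomially solvable in acyclic networks and hard to approximate within $n^{1-\epsilon}$ in general ones.

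Our algorithms build on several known techniques. These are Maurey's sampling argument~\cite{P81}, pipage rounding~\cite{AS04,CCPV11} guided by a pessimistic estimator~\cite{HO14}, the representative sets of Huang and Ward~\cite{HW20}, and the pebbling construction of Fortune, Hopcroft and Wyllie~\cite{FHW80}. The difficulty specific to two stages is that a single first-stage set has to fit many recourse actions at once. For matroids we overcome it by rounding the first-stage variables only, in such a way that costly second-stage elements never have to be guessed.

\section{Problem formulation}
\label{secform}

We keep the model and the notation of~\cite{GKZ}. Let $[n]=\{1,\dots,n\}$, let $\be_i$ denote a unit vector, and let $\|\cdot\|$ be the Euclidean norm. A deterministic problem $\mathcal{P}$ is given by a nonempty set $\cX\subseteq\{0,1\}^n$ of feasible solutions. We study two cases.
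\begin{enumerate}
\item In \textsc{Matroid Base}, $\cX$ consists of the characteristic vectors of the bases of a matroid on $[n]$, given by an independence oracle. Uniform, partition and graphic matroids yield, respectively, \textsc{Selection} (choose $p$ items), \textsc{RS} (choose one representative from each class of a partition) and \textsc{Spanning Tree}.
\item In \textsc{Shortest Path}, $\cX$ consists of the characteristic vectors of the simple $s$--$t$ paths in a directed network $G=(V,A)$ with $n$ arcs.
\end{enumerate}
The \emph{recourse actions} of $\bx\in\{0,1\}^n$ form the set $\cR(\bx)=\{\by\in\{0,1\}^n:\bx+\by\in\cX\}$, and $\cX'=\{\bx:\cR(\bx)\ne\emptyset\}$ is the set of \emph{partial solutions}. For first-stage costs $\bC\in\Rset^n_+$ and a nonempty compact convex set $\cU\subset\Rset^n_+$, the problem is
\[
\textsc{RTSt}:\quad \OPT=\min_{\bx\in\cX'}\Eval(\bx),\qquad
\Eval(\bx)=\bC^T\bx+\max_{\bc\in\cU}\min_{\by\in\cR(\bx)}\bc^T\by .
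\]
A $\rho$-approximation algorithm returns $\bx\in\cX'$ with $\Eval(\bx)\le\rho\cdot\OPT$. All data are rational, and $|\mathcal I|$ is the size of the instance. An EPTAS is a scheme with ratio $1+\epsilon$ and running time $\phi(\epsilon)\poly(|\mathcal I|)$ for a computable function~$\phi$. The uncertainty sets of~\cite{GKZ} are
\begin{align*}
\cUe&=\{\uc+\pmb A\pmb\delta:\|\pmb\delta\|\le1\},\\
\cUvp&=\conv\{\bc_1,\dots,\bc_K\},\\
\cUhp&=\{\uc+\pmb\delta:\pmb A\pmb\delta\le\bb,\ \pmb\delta\ge\pmb0\},\\
\cUhp_0&=\{\uc+\pmb\delta:\pmb0\le\pmb\delta\le\pmb d,\ \textstyle\sum_i\delta_i\le\Gamma\},\\
\cUhp_1&=\{\uc+\pmb\delta:\pmb\delta\ge\pmb0,\ \textstyle\sum_{i\in U_j}\delta_i\le\Gamma_j\text{ for }j\in[K]\}.
\end{align*}
As in~\cite{GKZ}, each of them is contained in $\Rset^n_+$. If $\ba_i$ is the $i$th row of the matrix defining $\cUe$, then $\cUe\subset\Rset^n_+$ is equivalent to
\begin{equation}\label{eqnonneg}
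\|\ba_i\|\le\underline c_i,\qquad i\in[n].
\end{equation}
We allow this matrix to be rectangular. In our reductions it can be made square by adding zero columns or mandatory elements of cost zero.

Put $f(\by)=\max_{\bc\in\cU}\bc^T\by$, and for $\bz=(\bx,\by)\in\Rset^{2n}$ put $F(\bz)=\bC^T\bx+f(\by)$. Both functions are subadditive, positively homogeneous and nondecreasing in every coordinate. The minimax theorem gives
\begin{equation}\label{eqminimax}
\Eval(\bx)=\min\{F(\bx,\by):\by\in\conv\cR(\bx)\}.
\end{equation}

Let $\textsc{TSt}(\bc)$ be the optimal value for $\cU=\{\bc\}$. It is found by solving $\mathcal P$ for the costs $\min\{C_i,c_i\}$ and buying each chosen element in its cheaper stage. The next fact is essentially \cite[Lemma~1]{GKZ}.

\begin{obs}\label{obsdom}
Let $\tc\in\cU$ and $\rho\ge1$ be such that $\bc\le\rho\,\tc$ for all $\bc\in\cU$. If $(\bx,\by)$ attains $\textsc{TSt}(\tc)$, then $\textsc{TSt}(\tc)\le\OPT\le\Eval(\bx)\le\rho\cdot\textsc{TSt}(\tc)$.
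\end{obs}
\begin{proof}
The first inequality holds because $\tc\in\cU$. The last one follows by using the recourse action $\by$ under every scenario.
\end{proof}

For polynomially solvable $\mathcal P$ this gives the ratio 2 under $\cUe$ (take $\tc=\uc$ and use~\eqref{eqnonneg}), the ratio $K$ under $\cUvp$ (take the average of $\bc_1,\dots,\bc_K$), and the ratio $n$ under $\cUhp$ (take the average of $n$ scenarios, the $i$th of which maximizes $c_i$).

\section{General hardness results}
\label{sechard}

Following~\cite{GKZ}, we write $\textsc{RTSt}_{\pmb1}$ for the problem with $\cX=\{\pmb1\}$, in which $\Eval(\bx)=F(\bx,\pmb1-\bx)$. It arises from \textsc{Selection} with $p=n$, from \textsc{RS} with singleton classes, and from both network problems when the graph is a path. We abbreviate the Exponential Time Hypothesis to ETH.

\begin{thm}\label{thmstrong}
The $\textsc{RTSt}_{\pmb1}$ problem under $\cUe$ is strongly NP-hard and has no FPTAS unless ${\rm P}={\rm NP}$. Assuming ETH, it has no approximation scheme with running time $2^{o(1/\epsilon)}\poly(|\mathcal I|)$.
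\end{thm}
\begin{proof}
An instance of \textsc{Positive 1-in-3-Sat} consists of $m$ clauses, each with three unnegated variables. We ask for an assignment that makes exactly one variable of each clause true. This problem is NP-complete~\cite{S78}. The reduction from \textsc{3-Sat} has linear size, so by the sparsification lemma~\cite{IPZ01} ETH excludes the running time $2^{o(m)}$.

For each variable $i$ create an element. Let $\ba_i\in\{0,1\}^m$ indicate the clauses containing $i$, and let $C_i=\underline c_i$ be the number of these clauses. Add an element $0$ with $\ba_0=-\pmb1$, $\underline c_0=m$ and $C_0=m+1$. Condition~\eqref{eqnonneg} holds, and $f(\by)=\uc^T\by+\|\sum_i y_i\ba_i\|$.

If $x_0=1$, then $\Eval(\bx)\ge4m+1$. Otherwise, with $\by=\pmb1-\bx$,
\[
\Eval(\bx)=4m+\Big\|\sum_{i\ne0}y_i\ba_i-\pmb1\Big\|.
\]
The vector under the norm is integral, and it vanishes exactly when $\by$ is an assignment of the required kind. So the solutions encoding such assignments have value $4m$, and all others have value at least $4m+1$. All numbers are at most $m+1$ in absolute value, and an algorithm with ratio $1+1/(5m)$ solves the instance.
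\end{proof}

The assumption $\cUe\subset\Rset^n_+$ cannot be dropped from any approximation result. Indeed, if we set $\uc=\pmb0$, $C_0=1$ and $C_i=0$ for $i\ne0$ in this proof, it becomes NP-hard to distinguish $\OPT=0$ from $\OPT\ge1$.

The strong NP-hardness for $\cUhp$ proved in~\cite{GKZ} can also be sharpened. It already holds for the subclass $\cUhp_1$, whose status was left open there.

\begin{thm}\label{thmbudgets}
If $K$ is part of the input, then $\textsc{RTSt}_{\pmb1}$ under $\cUhp_1$ is strongly NP-hard and has no FPTAS unless ${\rm P}={\rm NP}$.
\end{thm}
\begin{proof}
Take a \textsc{3-Sat} formula with $\nu$ variables. Let $\uc=\pmb0$ and introduce a set $U_\ell$ with budget $\Gamma_\ell=2$ for each of the $2\nu$ literals $\ell$. There are three kinds of elements. Each literal $\ell$ has an element of first-stage cost 1, lying in $U_\ell$ only. Each variable has an element of first-stage cost 2, lying in the sets of its two literals. Each clause has an element of first-stage cost 1, lying in the sets of its literals. By LP duality, $\OPT$ is the minimum of $\bC^T\bx+2\sum_\ell u_\ell$ over binary $\bx$ and $\pmb u\ge\pmb0$ such that $\sum_{\ell:i\in U_\ell}u_\ell\ge1$ whenever $x_i=0$.

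Given a satisfying assignment, put $u_\ell=1$ for the true literals and $u_\ell=0$ for the false ones, and buy the elements of the false literals. This costs $3\nu$.

Conversely, let $(\bx,\pmb u)$ cost less than $3\nu+1$. Charge to a variable with literals $\ell,\bar\ell$ the amount $2(u_\ell+u_{\bar\ell})$ plus the first-stage payments for its own element and the two literal elements. If neither literal element is bought, the charge is at least 4. If both are bought, it is again at least 4, since the element of the variable adds 2 in one way or the other. If only the element of $\bar\ell$ is bought, the charge is at least $3+2u_{\bar\ell}$, and we call $\ell$ true and $\bar\ell$ false. The bound on the cost forces exactly one literal element of every variable to be bought. It also implies that no clause element is bought, and that the values $u_\ell$ of the false literals sum to less than $1/2$. Hence every clause contains a true literal. The gap between $3\nu$ and $3\nu+1$ proves both claims.
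\end{proof}

\begin{cor}\label{corhard}
The lower bounds of Theorems~\ref{thmstrong} and~\ref{thmbudgets} hold for \textsc{RTSt Selection}, \textsc{RS}, \textsc{Spanning Tree} and \textsc{Shortest Path}, in the last case even for acyclic networks.
\end{cor}

\section{Computing approximate solutions}
\label{secappr}

This section collects the tools shared by our two approximation schemes.

\subsection{Regular uncertainty sets}

Let $\kappa\ge1$ be an integer. We call $\cU$ \emph{$\kappa$-regular} if $f$ can be evaluated to any precision in polynomial time, and we are given a scenario $\tc\in\cU$ and a matrix $\pmb B$ with columns $\bb_1,\dots,\bb_n$ such that
\[
\cU\subseteq\{\pmb B^T\pmb\xi:\|\pmb\xi\|\le1\}\qquad\text{and}\qquad\|\bb_i\|\le\kappa\tilde c_i,\quad i\in[n].
\]

\begin{obs}\label{obsreg}
The set $\cUe$ is $3$-regular and the set $\cUvp$ is $K$-regular.
\end{obs}
\begin{proof}
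For $\cUe$ take $\tc=\uc$ and $\bb_i=2(\underline c_i,\ba_i)$. The scenario $\uc+\pmb A\pmb\delta$ corresponds to $\pmb\xi=\frac12(1,\pmb\delta)$, and~\eqref{eqnonneg} gives $\|\bb_i\|\le2\sqrt2\,\underline c_i$. For $\cUvp$ take $\tc=\frac1K\sum_k\bc_k$, and let $\bb_i$ list the costs of element $i$ under $\bc_1,\dots,\bc_K$. Then $\pmb\xi$ is the vector of convex multipliers, and $\|\bb_i\|\le\|\bb_i\|_1=K\tilde c_i$.
\end{proof}

Fix a $\kappa$-regular set. Observation~\ref{obsdom} applies with $\rho=\kappa$. If $\textsc{TSt}(\tc)=0$, it yields an optimal solution. Otherwise we scale the costs so that
\begin{equation}\label{eqscale}
\textsc{TSt}(\tc)=1,\qquad\text{and hence}\qquad1\le\OPT\le\kappa.
\end{equation}
Both schemes assume~\eqref{eqscale}. They also assume that $1/\epsilon\ge2$ is an integer.

For $\bz=(\bx,\by)$ define the \emph{weight} $w(\bz)=\bC^T\bx+\tc^T\by$ and the linear map $\pmb D\bz=2(\bC^T\bx,\pmb B\by)$. We have $f(\by)\le\|\pmb B\by\|$ for every $\by\in\Rset^n$. By subadditivity,
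\begin{equation}\label{eqlip}
f(\by)\le f(\by')+\|\pmb B(\by-\by')\|,\qquad F(\bz)\le F(\bz')+\|\pmb D(\bz-\bz')\|.
\end{equation}
For $\bz\ge\pmb0$ we also have
\begin{equation}\label{eqweight}
w(\bz)\le F(\bz)\le\kappa\,w(\bz),\qquad\|\pmb D\bz\|\le2\kappa\,w(\bz).
\end{equation}

We use a standard consequence of the ellipsoid method~\cite{GLS88}. If linear functions can be optimized over a rational polytope in polynomial time, then a rational point of the polytope minimizing the convex Lipschitz function $F$ up to a given additive error can be found in polynomial time. Given a list of such polytopes, we can minimize $F$ over their union up to an error $\epsilon$. It suffices to solve each problem, and evaluate its solution, up to an error $\epsilon/3$.

\subsection{Reducing the number of recourse actions}

The first lemma is Maurey's sampling argument~\cite{P81} preceded by a truncation.

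\begin{lem}\label{lemsample}
Let $\bz_0,\dots,\bz_m\in\Rset^{2n}_+$ and $\mu>0$. Suppose that, for each $j\in[m]$, $w(\bz_j)\le\mu$ and $\bz_j$ is a convex combination of a finite set $Z_j\subset\Rset^{2n}_+$. Then there are $\pmb p_j\in Z_j$, $j\in[m]$, with
\[
F\Big(\bz_0+\sum_{j\in[m]}\pmb p_j\Big)\le(1+2\epsilon)\,F\Big(\bz_0+\sum_{j\in[m]}\bz_j\Big)+\frac{2\kappa\mu\sqrt m}{\epsilon}.
\]
If the combinations are given explicitly, these points can be found in polynomial time.
\end{lem}
\begin{proof}
Regard the $j$th combination as a probability distribution on $Z_j$. By Markov's inequality, the points of weight greater than $\mu/\epsilon$ have probability at most $\epsilon$. Delete them and renormalize. All points are nonnegative, so the new mean satisfies $\bz'_j\le\bz_j/(1-\epsilon)\le(1+2\epsilon)\bz_j$. If $\pmb p$ is drawn from the new distribution, then by~\eqref{eqweight} every fixed vector $\pmb v$ satisfies
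\[
\mathbf E\|\pmb v+\pmb D(\pmb p-\bz'_j)\|^2\le\|\pmb v\|^2+\mathbf E\|\pmb D\pmb p\|^2\le\|\pmb v\|^2+(2\kappa\mu/\epsilon)^2.
\]
Choose $\pmb p_1,\dots,\pmb p_m$ in turn, each time minimizing the norm of $\sum_{l\le j}\pmb D(\pmb p_l-\bz'_l)$. The final sum has norm at most $2\kappa\mu\sqrt m/\epsilon$. The claim follows from~\eqref{eqlip} and from the monotonicity and homogeneity of $F$.
\end{proof}

The number of recourse actions needed to approximate a two-stage problem was studied by Kurtz~\cite{K21}. For regular sets it can be bounded independently of $n$. Put
\[
N=\kappa^2/\epsilon^4.
\]

\begin{lem}\label{lemfew}
For an optimal partial solution $\bx$ there are $\by_1,\dots,\by_N\in\cR(\bx)$ such that
$F\big(\bx,\frac1N\sum_{k}\by_k\big)\le(1+4\epsilon)\OPT$.
\end{lem}
\begin{proof}
Let $\by^*$ attain the minimum in~\eqref{eqminimax}. Apply Lemma~\ref{lemsample} with $m=N$, $\bz_0=(\bx,\pmb0)$, $\bz_j=(\pmb0,\by^*/N)$, $Z_j=\{(\pmb0,\by/N):\by\in\cR(\bx)\}$ and $\mu=\OPT/N$. The additive term equals $2\kappa\OPT/(\epsilon\sqrt N)=2\epsilon\OPT$.
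\end{proof}

\section{Robust two-stage matroid base problem}
\label{secmat}

We now prove the main result of the paper.

\begin{thm}\label{thmmain}
For every $\kappa$-regular uncertainty set, \textsc{RTSt Matroid Base} can be approximated within $1+\epsilon$ by a deterministic algorithm in time $2^{\poly(\kappa/\epsilon)}\poly(|\mathcal I|)$.
\end{thm}

Let $r$ and $\cl$ be the rank function and the closure operator of the matroid. Replace each element by two parallel copies, one for each stage, and let $P\subset\Rset^{2n}$ be the base polytope of the resulting matroid. The vertices of $P$ are the pairs $(\bx,\by)$ with $\bx\in\cX'$ and $\by\in\cR(\bx)$. If a point of $P$ has a binary part $\bx$, then all vertices in a convex decomposition of it share this part. Hence $\bx\in\cX'$, and~\eqref{eqminimax} becomes
\begin{equation}\label{eqP}
\Eval(\bx)=\min\{F(\bx,\by):(\bx,\by)\in P\}.
\end{equation}
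Put $\theta=\epsilon^3/\kappa^2$, and call element $i$ \emph{expensive} if $C_i>\theta$. We first show that a point of $P$ can be rounded with little loss, provided that $x_i$ is integral for the expensive elements. Then we compute a set, of size independent of $n$, from which the expensive first-stage elements can be taken.

\subsection{Rounding the first-stage variables}

\begin{lem}\label{lemround}
Let $(\bx^0,\by^0)\in P$ be a rational point with $x^0_i\in\{0,1\}$ for all expensive $i$. In polynomial time one can find $\hat\bx\in\cX'$ such that $\Eval(\hat\bx)\le(1+2\epsilon)F(\bx^0,\by^0)+\epsilon$.
\end{lem}
\begin{proof}
Let $\eta=\epsilon^2/\kappa^2$, $I^+=\{i:\tilde c_i>\eta\}$ and $I^-=[n]\setminus I^+$. Define
\begin{align*}
\Phi(\by)&=\Big\|\sum_{i\in I^-}(y_i-y^0_i)\bb_i\Big\|^2+\sum_{i\in I^-}\|\bb_i\|^2y_i(1-y_i),\\
\Psi(\bx,\by)&=\bC^T\bx+\theta\sum_{i\in I^+}y_i+\frac{\Phi(\by)}{4\epsilon}.
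\end{align*}
The terms with $y_i^2$ cancel in $\Phi$, so $\Phi$ is affine in each single variable. Starting from $(\bx^0,\by^0)$, we will move inside $P$ so that neither $\Psi$ nor any $y_j$ with $j\in I^+$ ever increases.

Let $\bz=(\bx,\by)$ be the current point, and let $P'$ be the face of $P$ containing $\bz$ in its relative interior. Suppose that $x_i$ is fractional. The vertices of $P'$ are binary, so $x_i$ is not constant on $P'$, and therefore it changes along some edge of $P'$. Every edge of a matroid base polytope is parallel to a difference of two unit vectors (see~\cite[Chapter~40]{S03}). Thus there is a direction $\pmb v$ parallel to $P'$ that has the entry $+1$ at $x_i$, the entry $-1$ at one other variable, and zeros elsewhere. A step of positive length is possible along both $\pmb v$ and $-\pmb v$. We distinguish two cases.
\begin{itemize}
\item The other variable is $y_j$ with $j\in I^+$. We move along $\pmb v$. Then $y_j$ decreases, and the slope of $\Psi$ is $C_i-\theta$.
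\item The other variable is some $x_j$, or $y_j$ with $j\in I^-$. At most one coordinate of $\by$ changes, so $\Psi$ is affine along $\pmb v$. We move along $\pmb v$ or $-\pmb v$, whichever does not increase $\Psi$.
\end{itemize}
In both cases we move as far as $P$ allows, and so we arrive at a proper face of $P'$. A coordinate of $\bz$ equal to 0 or 1 is constant on $P'$ and never changes again. In particular $i$ is not expensive, so the slope in the first case is nonpositive. After at most $2n$ steps we reach $(\hat\bx,\hat\by)\in P$ with binary $\hat\bx$.

The procedure is polynomial. If $r_2$ is the rank function of the doubled matroid, the longest feasible step along $\be_g-\be_h$ is the minimum of $z_h$ and of $r_2(T)-\sum_{l\in T}z_l$ over all $T$ with $g\in T$ and $h\notin T$. It is computed by submodular function minimization. So $\pmb v$ can be found by trying all choices of the other variable. All step lengths are multiples of the reciprocal of the common denominator of $(\bx^0,\by^0)$, so the sizes of the numbers stay bounded.

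It remains to estimate the cost. Let $\by'$ agree with $\hat\by$ on $I^-$ and with $\by^0$ on $I^+$. Then $\hat\by\le\by'$, and by~\eqref{eqlip}
\[
f(\hat\by)\le f(\by')\le f(\by^0)+\sqrt{\Phi(\hat\by)}\le f(\by^0)+\epsilon+\frac{\Phi(\hat\by)}{4\epsilon}.
\]
Together with~\eqref{eqP} this yields
\[
\Eval(\hat\bx)\le f(\by^0)+\epsilon+\Psi(\hat\bx,\hat\by)\le f(\by^0)+\epsilon+\Psi(\bx^0,\by^0).
\]
Finally,
\[
\theta\sum_{i\in I^+}y^0_i\le\frac\theta\eta\,\tc^T\by^0=\epsilon\,\tc^T\by^0,\qquad
\Phi(\by^0)\le\sum_{i\in I^-}\kappa^2\tilde c_i^{\,2}y^0_i\le\epsilon^2\,\tc^T\by^0 .
\]
Hence $\Psi(\bx^0,\by^0)\le\bC^T\bx^0+\frac54\epsilon\,\tc^T\by^0$, and the lemma follows from $\tc^T\by^0\le F(\bx^0,\by^0)$.
\end{proof}

\subsection{Choosing the expensive elements}

An optimal partial solution has at most $\kappa/\theta$ expensive elements. Trying all such sets and applying Lemma~\ref{lemround} would already give a PTAS. To get an EPTAS we need a short list of candidates. Put
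\[
\sigma=\frac{\epsilon\theta}{N\kappa^2},\qquad S=\{i\in[n]:\min\{C_i,\tilde c_i\}\le\sigma\},\qquad R=r([n])-r(S).
\]
Every base has at least $R$ elements outside $S$. By~\eqref{eqscale}, some base has total cost 1 with respect to $\min\{C_i,\tilde c_i\}$. Hence $R\le1/\sigma$. The next lemma is the branching construction of Huang and Ward~\cite[Theorem~3.6]{HW20}, restated for flats. We include its short proof.

\begin{lem}\label{lemrep}
In time $N^{NR+1}\poly(N,|\mathcal I|)$ one can compute a set $Q\subseteq[n]$ with $|Q|\le N^{NR+1}$ and the following property. If $H_1,\dots,H_N$ are flats containing $S$, not necessarily distinct, and $j\notin\bigcup_kH_k$, then there is $q\in Q\setminus\bigcup_kH_k$ with $C_q\le C_j$.
\end{lem}
\begin{proof}
We grow a tree whose nodes are tuples $(L_1,\dots,L_N)$ of flats, starting from the root $(\cl(S),\dots,\cl(S))$. A node with $\bigcup_kL_k=[n]$ is a leaf. At any other node we pick an element $q\notin\bigcup_kL_k$ of minimum first-stage cost and put it into $Q$. We then create $N$ children, the $k$th of which has $L_k$ replaced by $\cl(L_k\cup\{q\})$. The sum of the ranks grows by one from a parent to its child. So the depth is at most $NR$, and the tree has at most $N^{NR+1}$ nodes.

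Given $H_1,\dots,H_N$ and $j$, take a deepest node with $L_k\subseteq H_k$ for all $k$. The root satisfies these inclusions, so such a node exists. Since $j\notin\bigcup_kL_k$, it is not a leaf, and its element $q$ satisfies $C_q\le C_j$. If $q$ belonged to some $H_k$, the $k$th child would also satisfy the inclusions, a contradiction.
\end{proof}

\begin{lem}\label{lemkernel}
There is $\bx\in\cX'$ with $\Eval(\bx)\le(1+5\epsilon)\OPT$ that contains at most $\kappa/\theta$ expensive elements, all of which belong to $Q$.
\end{lem}
\begin{proof}
Let $X,Y_1,\dots,Y_N$ be the sets whose characteristic vectors are given by Lemma~\ref{lemfew}. The first-stage cost of $X$ is at most $\OPT\le\kappa$, so $X$ has at most $\kappa/\theta$ expensive elements. We modify the sets while keeping every $X\cup Y_k$ spanning. They may become dependent or overlap. By their \emph{cost} we mean $F(\bx,\frac1N\sum_k\by_k)$ for the current characteristic vectors.

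Suppose that $X$ contains an expensive element $j\notin Q$. Remove $j$ from $X$, and let $H_k=\cl(X\cup Y_k)$ after this removal. Call $k$ \emph{broken} if $H_k\ne[n]$. In that case $H_k$ has rank $r([n])-1$ and does not contain $j$, and any element outside $H_k$ makes $X\cup Y_k$ spanning again. We repair the broken indices as follows.
\begin{itemize}
\item For each broken $k$ with $S\not\subseteq H_k$, pick $i\in S\setminus H_k$. If $C_i\le\sigma$, add $i$ to $X$. Otherwise $\tilde c_i\le\sigma$, and we add $i$ to $Y_k$. By subadditivity and~\eqref{eqweight}, the cost grows by at most $\kappa\sigma$.
\item If there are broken $k$ with $S\subseteq H_k$, apply Lemma~\ref{lemrep} to their flats, repeating one of them if there are fewer than $N$. We obtain a single $q\in Q$ outside all these flats with $C_q\le C_j$, and we add it to $X$.
\end{itemize}
The removal of $j$ pays for $q$, so the whole step raises the cost by at most $N\kappa\sigma$. Since $\sigma\le\theta$, the number of expensive elements in $X$ does not grow, and the number of those outside $Q$ drops by one. After at most $\kappa/\theta$ steps all expensive elements of $X$ lie in $Q$. The cost has grown by at most $N\kappa^2\sigma/\theta=\epsilon\le\epsilon\OPT$.

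Let $\bx$ be the characteristic vector of a maximal independent subset of the final set $X$. For each $k$ this subset extends to a base by elements of $Y_k$. By~\eqref{eqminimax} and monotonicity, $\Eval(\bx)$ does not exceed the final cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Compute $Q$. For every independent set $J\subseteq Q$ of at most $\kappa/\theta$ expensive elements, consider the nonempty face
\[
P_J=\{(\bx,\by)\in P:\ x_i=1\text{ for }i\in J,\ \ x_i=0\text{ for expensive }i\notin J\}.
\]
Linear functions are optimized over $P_J$ by the greedy algorithm. Find a point $(\bx^0,\by^0)$ minimizing $F$ over the union of these faces up to an additive error $\epsilon$. By Lemma~\ref{lemkernel}, \eqref{eqP} and $\OPT\ge1$, we have $F(\bx^0,\by^0)\le(1+6\epsilon)\OPT$. Lemma~\ref{lemround} turns this point into $\hat\bx\in\cX'$ with
\[
\Eval(\hat\bx)\le\big((1+2\epsilon)(1+6\epsilon)+\epsilon\big)\OPT\le(1+15\epsilon)\OPT.
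\]
The quantities $N$, $R$ and $\kappa/\theta$ are bounded by a polynomial in $\kappa/\epsilon$. So the number of sets $J$ is at most $(|Q|+1)^{\kappa/\theta}=2^{\poly(\kappa/\epsilon)}$. It remains to replace $\epsilon$ by $\epsilon/15$.
\end{proof}

Combining Theorem~\ref{thmmain} with Observation~\ref{obsreg} and Corollary~\ref{corhard}, we obtain:

\begin{cor}
Under $\cUe$, the \textsc{RTSt Selection}, \textsc{RS} and \textsc{Spanning Tree} problems have an EPTAS with running time $2^{\poly(1/\epsilon)}\poly(|\mathcal I|)$, and no FPTAS unless ${\rm P}={\rm NP}$. Under $\cUvp$ they can be approximated within $1+\epsilon$ in time $2^{\poly(K/\epsilon)}\poly(|\mathcal I|)$.
\end{cor}

\section{Robust two-stage shortest path problem}
\label{secsp}

In an acyclic network all completions of a partial solution visit its arcs in the same order. If cycles are present, the order can depend on the scenario. This difference determines the approximability of the problem.

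\subsection{Acyclic networks}

\begin{thm}\label{thmptas}
For every $\kappa$-regular uncertainty set, \textsc{RTSt Shortest Path} in acyclic networks can be approximated within $1+\epsilon$ by a deterministic algorithm in time $|\mathcal I|^{\poly(\kappa/\epsilon)}$. In particular, it has a PTAS under $\cUe$.
\end{thm}
\begin{proof}
We follow $N$ paths simultaneously, as in the pebbling game of~\cite{FHW80}. Build a multidigraph $G^N$ on the node set $V^N$, whose arcs have labels in $\Rset^{2n}_+$. Each arc $i=(u,v)$ of $G$ gives rise to
\begin{itemize}
\item an arc from $(u,\dots,u)$ to $(v,\dots,v)$ with the label $(\be_i,\pmb0)$;
\item for each $k\in[N]$ and each node whose $k$th coordinate is $u$, an arc that changes this coordinate to $v$, with the label $(\pmb0,\be_i/N)$.
\end{itemize}
The digraph $G^N$ is acyclic. The label of a path is the sum of the labels of its arcs, and we extend this linearly to flows. We apply $F$ and $w$ to paths through their labels.

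The labels of the paths from $(s,\dots,s)$ to $(t,\dots,t)$ are exactly the points $(\bx,\frac1N\sum_k\by_k)$ with $\bx\in\cX'$ and $\by_1,\dots,\by_N\in\cR(\bx)$. Indeed, along such a path the $k$th coordinate traces an $s$--$t$ walk in $G$, which is a simple path because $G$ is acyclic. It consists of the arcs $\bx$ traversed by all coordinates jointly and the arcs $\by_k$ traversed by this coordinate alone. Conversely, the arcs of $\bx$ occur in the same order on all the paths $\bx+\by_k$. We traverse them jointly, and elsewhere we advance the coordinates one at a time.

By Lemma~\ref{lemfew}, one of these paths, say $W$, satisfies $w(W)\le F(W)\le(1+4\epsilon)\OPT\le3\kappa$. Let $\mu=\epsilon^4/\kappa^3$. Repeatedly cut off from $W$ the longest, possibly empty, prefix of weight at most $\mu$, together with the next arc. This gives
\[
W=W_1\,\alpha_1\,W_2\cdots\alpha_{m-1}\,W_m,
\]
where the $\alpha_j$ are arcs, $w(W_j)\le\mu$ for all $j$, and $w(W_j\alpha_j)>\mu$ for $j<m$. Hence $m\le4\kappa/\mu$.

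The algorithm enumerates all sequences $\alpha_1,\dots,\alpha_{m-1}$ of arcs of $G^N$ with $m\le4\kappa/\mu$. For each sequence, let $\bz_0$ be the sum of its labels. Consider the points $\bz_0+\bz_1+\dots+\bz_m$, where $\bz_j$ is the label of a unit flow from the head of $\alpha_{j-1}$ to the tail of $\alpha_j$, and $w(\bz_j)\le\mu$. The first flow starts at $(s,\dots,s)$, the last one ends at $(t,\dots,t)$, and a flow between equal nodes is zero. These points form a polytope given by linear constraints on the flows. We minimize $F$ over the union of the polytopes up to an additive error $\epsilon$. One of them contains the label of $W$, so the value found is at most $(1+5\epsilon)\OPT$.

Decompose each of the $m$ flows into paths, and use Lemma~\ref{lemsample} to select one path from each decomposition. The additive term in the lemma is at most $4\kappa\sqrt{\kappa\mu}/\epsilon=4\epsilon$. The selected paths and the arcs $\alpha_j$ form a path from $(s,\dots,s)$ to $(t,\dots,t)$. By~\eqref{eqminimax}, the first part $\hat\bx$ of its label satisfies
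\[
\Eval(\hat\bx)\le\big((1+2\epsilon)(1+5\epsilon)+4\epsilon\big)\OPT\le(1+16\epsilon)\OPT.
\]
Both $N$ and $4\kappa/\mu$ are polynomial in $\kappa/\epsilon$, which gives the running time. Finally, replace $\epsilon$ by $\epsilon/16$.
\end{proof}

In contrast to the matroid case, the degree of the polynomial must depend on $\epsilon$. The proof uses the device from~\cite[Section~8]{GKZ} of splitting an arc into a first-stage and a second-stage part.

\begin{thm}\label{thmnoeptas}
Under $\cUe$, \textsc{RTSt Shortest Path} has no EPTAS unless ${\rm FPT}={\rm W[1]}$, even in acyclic series-parallel networks. Assuming ETH, it has no approximation scheme with running time $\phi(\epsilon)|\mathcal I|^{o(\epsilon^{-1/3})}$ in these networks.
\end{thm}
\begin{proof}
Deciding whether a simple graph $(V_0,E_0)$ has a clique of size $k$ is W[1]-hard, and under ETH it cannot be done in time $\phi(k)|V_0|^{o(k)}$ (see~\cite{CFK15}). Assume that $2\le k\le|V_0|$ and $E_0\ne\emptyset$. We use vectors whose coordinates are the triples $(i,j,u)$ with distinct $i,j\in[k]$ and $u\in V_0$. Form $p=k+\binom k2$ groups of vectors:
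\begin{itemize}
\item for $i\in[k]$, the group of the vectors $\sum_{j\ne i}\be_{(i,j,u)}$ with $u\in V_0$;
\item for $i<j$, the group of the vectors $-\be_{(i,j,u)}-\be_{(j,i,v)}$, where $(u,v)$ is an ordered pair with $\{u,v\}\in E_0$.
\end{itemize}
Pick one vector from each group, and let $u_i$ be the vertex picked for $i$. The sum vanishes exactly when the pair picked for each $i<j$ is $(u_i,u_j)$. Such a choice exists if and only if the graph has a clique of size $k$. A nonzero sum has norm at least 1.

Let $M=pk+1$. The network is a series composition of $p$ blocks, one for each group. A block consists of parallel two-arc paths, one for each vector $\ba$ of the group. The first arc of this path has first-stage cost 0, nominal cost $M$ and a zero row in $\pmb A$. The second arc has first-stage cost $M$, nominal cost $k$ and the row $\ba$. Since $\|\ba\|\le k$, condition~\eqref{eqnonneg} holds.

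If $\Eval(\bx)<M$, then $\bx$ contains no second arc, and it contains exactly one first arc in each block. A partial solution of this form has a unique completion, and its value is $pk$ plus the norm of the sum of the picked vectors. So the solutions encoding cliques have value $pk$, and all others have value at least $pk+1$. Since $pk\le k^3$, a scheme run with $\epsilon=1/(2k^3)$ finds a clique whenever one exists.
\end{proof}

Next we solve the budgeted case exactly. The proof extends to networks the fact, shown for \textsc{RS} in~\cite[Section~7]{GKZ}, that the dual variable of the budget can be taken to be zero or the reciprocal of an integer. The auxiliary network is the one from~\cite[Section~8]{GKZ}.

\begin{thm}\label{thmbudget}
In acyclic networks, \textsc{RTSt Shortest Path} under $\cUhp_0$ is solvable in polynomial time.
\end{thm}
\begin{proof}
For $\by\in[0,1]^n$, LP duality gives
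\[
f(\by)=\min_{\pi\in[0,1]}\big(\Gamma\pi+\psi_\pi(\by)\big),\qquad
\psi_\pi(\by)=\sum_{i\in[n]}\big(\underline c_iy_i+d_i\max\{0,y_i-\pi\}\big).
\]
If $v$ is reachable from $u$, let $h_{uv}(\pi)$ be the minimum of $\psi_\pi$ over the unit $u$--$v$ flows, with $h_{uu}=0$. Let $\bx\in\cX'$ consist of the arcs $(u_1,v_1),\dots,(u_l,v_l)$ in topological order, and put $v_0=s$ and $u_{l+1}=t$. The points of $\conv\cR(\bx)$ are the sums of unit $v_{j-1}$--$u_j$ flows over $j\in[l+1]$. These flows lie in disjoint intervals of the topological order, so they share no arcs. By~\eqref{eqminimax},
\begin{equation}\label{eqpi}
\Eval(\bx)=\min_{\pi\in[0,1]}\Big(\Gamma\pi+\bC^T\bx+\sum_{j\in[l+1]}h_{v_{j-1}u_j}(\pi)\Big).
\end{equation}

We claim that each $h_{uv}$ is affine between consecutive points of $\Pi=\{0,\frac1n,\frac1{n-1},\dots,\frac12,1\}$. Let $u\ne v$. Replace every arc $i$ by two copies, one with capacity 1 and cost $\underline c_i$, the other with infinite capacity and cost $\underline c_i+d_i$. Let $g(\lambda)$ be the minimum cost of a $u$--$v$ flow of value $\lambda$ in this network. Scaling shows that $h_{uv}(\pi)=\pi g(1/\pi)$ for $\pi>0$. The capacities are integral, so $g$ is affine between consecutive integers.

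Let $\Delta$ be the distance from $u$ to $v$ for the costs $\uc+\pmb d$. In a path decomposition of a flow of value $\lambda\ge n$, at most $n$ units use a copy of capacity 1. Removing $\lambda-n$ of the other units shows that $g(\lambda)\ge g(n)+(\lambda-n)\Delta$. The reverse inequality follows by sending $\lambda-n$ additional units along a shortest path of uncapacitated copies. So $g$ is also affine on $[n,\infty)$. The function $\pi g(1/\pi)$ is affine wherever $1/\pi$ ranges over an interval on which $g$ is affine, and $h_{uv}$ is continuous at 0. This proves the claim.

It follows that the minimum in~\eqref{eqpi} is attained in $\Pi$ for every $\bx$. Fix $\pi\in\Pi$. Give the arcs of $G$ the lengths $\bC$, and add an arc $(u,v)$ of length $h_{uv}(\pi)$ whenever $v\ne u$ is reachable from $u$. These lengths are computed by linear programming. Two consecutive added arcs can be merged without increasing the length, because the corresponding flows share no arcs. Hence the original arcs on a shortest $s$--$t$ path form a partial solution minimizing the expression in~\eqref{eqpi} for this $\pi$. The best of the $n+1$ solutions is optimal.
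\end{proof}

\subsection{General networks}

For a finite, and thus nonconvex, set of two scenarios, the problem in general networks cannot be approximated at all~\cite[Theorem~11]{GKZ20}. The reduction there exploits completions that visit the first-stage arcs in different orders. For convex sets Observation~\ref{obsdom} rules out such a result, and we now show that nothing better than this observation is possible. We start from the disjoint paths problem, which B\"using~\cite{B12} used for recoverable robust paths.

\begin{thm}\label{thmgeneral}
Unless ${\rm P}={\rm NP}$, for no $\epsilon\in(0,1)$ can \textsc{RTSt Shortest Path} be approximated in polynomial time within
\begin{enumerate}
\item[(a)] $K-\epsilon$ under $\cUvp$, for any fixed $K\ge2$;
\item[(b)] $2-\epsilon$ under $\cUe$;
\item[(c)] $n^{1-\epsilon}$ under $\cUhp_0$, under $\cUhp_1$ with two budget constraints, under $\cUhp$, or under $\cUvp$ with $K$ part of the input.
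\end{enumerate}
\end{thm}
\begin{proof}
Let $G_0$ be a digraph with $n_0$ arcs and four distinct nodes $p,q,p',q'$. It is NP-complete to decide whether $G_0$ contains node-disjoint $p$--$q$ and $p'$--$q'$ paths~\cite{FHW80}. Take $K\ge2$ disjoint copies $G_1,\dots,G_K$ of $G_0$, and denote the special nodes of $G_j$ by $p_j,q_j,p'_j,q'_j$. Indices are taken modulo $K$. Add nodes $s,t,u_1,\dots,u_K$ and, for each $j\in[K]$, the five arcs
\[
(s,u_j),\quad(u_j,p'_j),\quad(q_j,u_j),\quad(q'_j,p_{j+1}),\quad(q'_j,t).
\]
We call $(s,u_j)$ the $j$th \emph{entry arc} and $(u_j,p'_j)$ the $j$th \emph{key arc}. Every $s$--$t$ path begins with an entry arc, followed by the key arc with the same index.

A key arc costs 0 in the first stage and 1 under every scenario. The $j$th entry arc costs 1 in the first stage and $\gamma_j$ in the second stage. All other arcs cost 0 in both stages. The vector $\pmb\gamma$ ranges over a convex set that contains $\be_1,\dots,\be_K$ and is contained in $\{\pmb\gamma\ge\pmb0:\sum_j\gamma_j\le1\}$. We establish three facts.

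\emph{If the disjoint paths exist, then $\OPT\le1/K$.} Buy all key arcs in the first stage. Use the two disjoint paths in each copy. For every $j$, the path
\[
s,\ u_j,\ p'_j\leadsto q'_j,\ p_{j+1}\leadsto q_{j+1},\ u_{j+1},\ p'_{j+1}\leadsto q'_{j+1},\ \dots,\ p'_{j-1}\leadsto q'_{j-1},\ t
\]
is simple and contains all key arcs. Its second-stage cost is $\gamma_j$, and $\min_j\gamma_j\le1/K$ under every scenario.

\emph{If $\bx\in\cX'$ contains at most one key arc, then $\Eval(\bx)\ge1$.} Let $j$ be the index of this key arc, or any index if there is none. Consider the scenario $\pmb\gamma=\be_j$. A path beginning with the $j$th entry arc pays 1 for it in either stage. Any other path uses a key arc outside $\bx$ and pays 1 for it in the second stage.

\emph{If some $\bx\in\cX'$ contains two key arcs, then the disjoint paths exist.} Take a simple $s$--$t$ path containing $\bx$. For some $l$ it contains the $l$th key arc but not the $l$th entry arc, so it enters $u_l$ from $q_l$. Consider its maximal subpath inside $G_l$ that ends at $q_l$. This subpath starts at $p_l$, since the only other way into $G_l$ is the key arc, which is traversed later. The maximal subpath inside $G_l$ that follows the key arc starts at $p'_l$. It ends at $q'_l$, since the only other way out of $G_l$ leads to the visited node $u_l$. The two subpaths are node-disjoint.

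By these facts, an algorithm with a ratio smaller than $K$ returns a partial solution with at least two key arcs if and only if the disjoint paths exist.

For (a), let $\pmb\gamma$ range over $\conv\{\be_1,\dots,\be_K\}$. For (b), take $K=2$ and note that the segment $\conv\{\bc_1,\bc_2\}$ is the set $\cUe$ with $\uc=\frac12(\bc_1+\bc_2)$ and the single column $\frac12(\bc_1-\bc_2)$ in $\pmb A$. For (c), take $K=(n_0+5)^{\lceil1/\epsilon\rceil}$. Then $n=K(n_0+5)\le K^{1+\epsilon}$, so $n^{1-\epsilon}<K$, which settles $\cUvp$. Now let $\pmb\gamma$ range over $\{\pmb\gamma\ge\pmb0:\sum_j\gamma_j\le1\}$. The uncertainty set is then of type $\cUhp_0$, with $\Gamma=1$, $d_i=1$ on the entry arcs and $d_i=0$ elsewhere. It is also of type $\cUhp_1$, with the budget 1 for the entry arcs and the budget 0 for the other arcs. Both types are special cases of $\cUhp$.
\end{proof}

By Observation~\ref{obsdom}, the bounds (a) and (b) and the exponent in (c) are tight.

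Part (c) also limits the scope of the FPTAS given in~\cite[Section~8]{GKZ} for $\cUhp_1$ with a constant number of budgets. That scheme describes $\cX$ by flow conservation constraints. They characterize the simple paths of an acyclic network, but in other networks they also admit a path together with cycles. With $\cX$ defined as the set of simple paths, the FPTAS should therefore be read as a result for acyclic networks.

\section{Conclusions and open problems}

We have determined the approximability of the basic robust two-stage problems under ellipsoidal uncertainty. It takes three different forms: an EPTAS for matroids, a PTAS for acyclic networks, and the threshold 2 for general networks. Table~\ref{tabres} lists these results together with those for the other uncertainty sets.

\begin{table}[ht]
\centering\footnotesize
\caption{Results of this paper. Negative entries assume ${\rm P}\ne{\rm NP}$, except for ``no EPTAS'', which assumes ${\rm FPT}\ne{\rm W[1]}$. A dash marks a case not treated here.}\label{tabres}
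\medskip
\begin{tabular}{l|llll}
$\mathcal P$ & $\cUe$ & $\cUvp$ ($K$ fixed) & $\cUhp_0$ & $\cUhp_1$ ($K$ in input)\\\hline
\textsc{RS}, \textsc{Selection}, & str.\ NP-hard & EPTAS & -- & str.\ NP-hard\\
\textsc{Spanning Tree} & EPTAS, no FPTAS & & & no FPTAS\\\hline
\textsc{Shortest Path}, & str.\ NP-hard & PTAS & polynomial & str.\ NP-hard\\
acyclic & PTAS, no EPTAS & & & no FPTAS\\\hline
\textsc{Shortest Path}, & within 2 & within $K$~\cite{GKZ} & within $n$ & within $n$\\
general & not within $2-\epsilon$ & not within $K-\epsilon$ & not within $n^{1-\epsilon}$ & not within $n^{1-\epsilon}$
\end{tabular}
\end{table}

Some questions remain. Under ETH, the exponents in the running times of Theorems~\ref{thmmain} and~\ref{thmptas} must grow polynomially in $1/\epsilon$, but the degrees we obtain are far above the lower bounds. It would be interesting to narrow these gaps. Theorem~\ref{thmgeneral} relies on directed cycles and on the requirement that all first-stage arcs lie on the final simple path. It does not cover undirected networks, or the variant from~\cite{GKZ20} in which some purchased arcs may be left unused.

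\end{document}
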